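# Optimal Gaussian Approximation Rates for Statistics Built from Empirical and Quantile Processes: From the Bahadur–Kiefer to the Komlós–Major–Tusnády Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistics obtained by composing and inverting empirical distribution functions evaluate the empirical process at random points. Replacing these points by their limits gives a Gaussian approximation with error $n^{-1/4}$, up to logarithms. We study the best possible error when the points solve finitely many smooth nondegenerate equations, depend on one real parameter, and stay away from the boundary. Put $r_n=n^{-1/2}\log n$. We first prove that the empirical process, run on a clock driven by such a system, remains within $O_{\mathbb P}(r_n)$ of a Brownian bridge. The clock may be rough, anticipating and implicitly defined. We then attach to each statistic a depth $\kappa\in\{1,2,\dots,\infty\}$, computed from its coefficients. If the limiting evaluation points move at nonzero speed, the statistic can be coupled with its Gaussian limit at the rate $r_n^{1-2^{-\kappa}}$. For finite $\kappa$, under a non-cancellation condition, no coupling with this limit has a smaller order. Every depth occurs. Under random censoring, for smooth distributions and on compact interior intervals, the product-limit quantile process has the exact rate $r_n$. The percentile residual life process has the exact rate $r_n$ on short windows and $n^{-1/4}(\log n)^{1/2}$ on long ones.

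## 1. Introduction

Let $U_n$ and $V_n$ be the empirical distribution and quantile functions of a uniform sample of size $n$, and put
$$\alpha_n(u)=\sqrt n\{U_n(u)-u\},\qquad \beta_n(u)=\sqrt n\{u-V_n(u)\}.$$
Each of these processes can be coupled with a Brownian bridge at the rate $r_n:=n^{-1/2}\log n$. This is due to Komlós, Major and Tusnády [12] for $\alpha_n$ and to Csörgő and Révész [7] for $\beta_n$. The two bridges cannot be the same, because $\sup|\alpha_n-\beta_n|$ has order $n^{-1/4}(\log n)^{1/2}$ in probability [2, 10].

The same tension appears in weighted approximations [6]. Necir [14] recently studied increments ending at a fixed point. His empirical increments share a bridge with $\alpha_n$, while his quantile increments are coupled with an auxiliary bridge, obtained by reversing exponential spacings. Since $\beta_n=\alpha_n(V_n)+O(n^{-1/2})$, the two kinds of increments read the same process at places about $n^{-1/2}$ apart. Deheuvels [8] showed that their local behavior differs below that scale. This suggests a general question: *when can a statistic that reads the empirical process at several random places be approximated as accurately as the empirical process itself?*

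The standard argument moves the random points back to their limits and pays the Bahadur–Kiefer price. It gives the rate $n^{-1/4}$, up to logarithms, for the product-limit quantile process [1] and for percentile residual life [5]. Known improvements rely on explicit distributions, namely exponential spacings in [7] and the finite-sample density of regression quantiles in Portnoy [15]. Deheuvels [9] approximated $\beta_n$ by $k$ times iterated Kiefer processes at the optimal rate $n^{-1/2+2^{-k-1}+o(1)}$. Those approximants are not Gaussian for $k\ge2$. We borrow his iteration, and his exponents reappear below as the optimal rates of *Gaussian* approximation.

We now describe the setting. Put $\epsilon=n^{-1/2}$ and write $\|\cdot\|$ for the supremum norm. Functions on $[0,1]$ are extended by constants and are applied to vectors coordinatewise. All suprema are assumed measurable.

**(A) The input.** Let $\mathcal P\subset(0,1]$ be finite, and let $B$ be a Wiener process on $[0,1]$ conditioned to vanish on $\mathcal P$. We are given random functions $\xi_n$ and copies $B_n$ of $B$ with
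$$\|\xi_n-B_n\|=O_{\mathbb P}(r_n).$$
By [12], this holds for $\xi_n=\alpha_n$ with $\mathcal P=\{1\}$. Section 2 gives examples with censored data and with several samples.

**(B) The evaluation points.** Let $\mathcal T$ be a compact interval. Let $y:\mathcal T\to((0,1)\setminus\mathcal P)^m$ and $d:\mathcal T\to\mathbb R^{m\times m}$ be Lipschitz. We are given random maps $Y_n:\mathcal T\to[0,1]^m$ with
$$\|Y_n-y-\epsilon\, d\,\xi_n(Y_n)\|=O_{\mathbb P}(\epsilon r_n).\tag{1}$$
For example, $Y_n=V_n$ satisfies (1) with $m=1$, $y(\tau)=\tau$ and $d=-1$.

Our first result says that one change of clock costs nothing at the rate $r_n$.

**Theorem 1.** *Assume (A) and (B) with $\mathcal T=[0,1]$. Let $c:[0,1]\to\mathbb R^m$ be Lipschitz and vanish on $\mathcal P\cup\{0,1\}$, and put*
$$\Theta_n(u)=u+\epsilon\,c(u)\cdot\xi_n(Y_n(u)).$$
*On an extension of the probability space there are copies $\widetilde B_n$ of $B$ such that*
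$$\|\xi_n\circ\Theta_n-\widetilde B_n\|=O_{\mathbb P}(r_n).$$

The clock $\Theta_n$ need not be monotone or adapted. Its value at $u$ may depend on the input at $u$ and on both sides of $u$.

**(C) The statistic.** Let $a_1,\dots,a_m:\mathcal T\to\mathbb R^{m'}$ be Lipschitz. We consider processes satisfying, uniformly on $\mathcal T$,
$$X_n(\tau)=\sum_{i=1}^m a_i(\tau)\,\xi_n(Y_{n,i}(\tau))+O_{\mathbb P}(r_n).$$
Their Gaussian limit is $\mathbb G(\tau)=\sum_i a_i(\tau)B(y_i(\tau))$.

Call $p=(i,\tau)$ a *reading* with *position* $y_p=y_i(\tau)$. The index $i$ and its readings are *active* if $a_i\not\equiv0$. Write $p\sim_0q$ if $y_p=y_q$. Recursively, write $(i,\tau)\sim_{k+1}(j,\sigma)$ if $(i,\tau)\sim_k(j,\sigma)$ and
$$\sum_{l:\,(l,\tau)\in\mathcal C}d_{il}(\tau)=\sum_{l:\,(l,\sigma)\in\mathcal C}d_{jl}(\sigma)\quad\text{for every $\sim_k$-class }\mathcal C.\tag{2}$$
For given $\tau$ and $\sigma$, this is a partition refinement on at most $2m$ readings. It therefore stops after fewer than $2m$ steps.

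The **depth** $\kappa$ is the least $k$ for which two active readings satisfy $p\sim_0q$ and $p\not\sim_kq$. If there is no such $k$, then $\kappa=\infty$. Put
$$\rho_k=r_n^{1-2^{-k}}\quad(k\ge0),\qquad\rho_\infty=r_n.$$
Thus $\rho_1=n^{-1/4}(\log n)^{1/2}$, $\rho_2=n^{-3/8}(\log n)^{3/4}$, and so on.

For the lower bound, the discrepancy between two readings must be visible in $X_n$. Two active readings $(i,\tau)\sim_0(j,\sigma)$ are called *exposed* if $\tau$ and $\sigma$ are interior to $\mathcal T$ and one of the following holds.

* **(E1)** The vectors $a_l(\tau)$, $l$ active, are linearly independent, and so are the vectors $a_l(\sigma)$.
* **(E2)** We have $\tau\ne\sigma$, $a_i(\tau)\neq0$ and $a_j(\sigma)\ne0$, and no other pair of active readings with parameters in $\{\tau,\sigma\}$ shares a position.

**Theorem 2.** *Assume (A), (B) and (C).*

*(a) Suppose that each active $y_i$ is constant or has a Lipschitz inverse. On an extension of the probability space there are copies $\mathbb G_n$ of $\mathbb G$ such that*
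$$\|X_n-\mathbb G_n\|=O_{\mathbb P}(\rho_\kappa).$$

*(b) Suppose that every $y_i$ is $C^1$ with nonvanishing derivative, and that some exposed pair satisfies $p\not\sim_kq$, where $k<\infty$. For every $\eta>0$ there is $c_\eta>0$ such that, for every coupling of $X_n$ with copies $\mathbb G_n$ of $\mathbb G$,*
$$\liminf_{n\to\infty}\mathbb P\{\|X_n-\mathbb G_n\|\ge c_\eta\rho_k\}\ge1-\eta.$$

*In particular, if the hypotheses of (b) hold with $k=\kappa$, the optimal rate is exactly $\rho_\kappa$.*

**Remark 1.1.** Conditions (B) and (C) come from Taylor's formula. Suppose that $\|Y_n-y\|=o_{\mathbb P}(1)$ and that, uniformly in $\tau$,
$$\Psi(\tau,Y_n,U_n(Y_n))=O_{\mathbb P}(1/n),\qquad\Psi(\tau,y,y)=0.$$
If $\Psi$ is $C^2$ and $\partial_2\Psi+\partial_3\Psi$ is invertible along $y$, then (1) holds with $d=-(\partial_2\Psi+\partial_3\Psi)^{-1}\partial_3\Psi$. Any $C^2$ function of $(\tau,Y_n,U_n(Y_n))$, centered and multiplied by $\sqrt n$, then satisfies (C). This covers finite expressions in $U_n$, $V_n$ and $C^2$ maps whose limiting evaluation points lie in $(0,1)$.

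**Remark 1.2.** Every finite depth occurs, even for real-valued statistics. Define Newton iterates for $V_n$ by $N_0(u)=u$ and $N_{i+1}(u)=u-\epsilon\alpha_n(N_i(u))$. By induction, readings of $V_n$ and $N_i$ at the same position are related by $\sim_i$ but not by $\sim_{i+1}$. Let $\mathcal T=[a,b]$ with $0<a<a+h<b<1-h$. Then
$$X_n(\tau)=\beta_n(\tau)+\alpha_n(N_{k-1}(\tau+h))$$
has depth $k$, and (E2) holds. These processes have the same limit for all $k$, but their optimal rates $\rho_k$ are all different.

**Remark 1.3.** For $\kappa=\infty$, the rate $r_n$ cannot be improved over the class, as Corollary 1 shows. We do not claim a lower bound for each such statistic. We also do not treat cancellations outside (E1) and (E2), or weighted bounds near $0$ and $1$. As in [7, 14], one Gaussian process is constructed for each $n$.

The proof of Theorem 1 is dyadic, like that of [12], but it transforms one Wiener process into another. We decode the clock from local averages of the current process. We then correct the process by a time change that preserves both Wiener measure and those averages. Section 2 contains applications, and Section 3 contains the proofs of the theorems.

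## 2. Applications to Censored Data and Regression Quantiles

### 2.1. Product-limit quantiles and percentile residual life

Consider i.i.d. nonnegative lifetimes with continuous distribution function $F$. They are censored by independent i.i.d. nonnegative variables with continuous distribution function $G$. Fix $T$ with $F(T)<1$ and $G(T)<1$. Assume that, on $[0,T]$, $G$ is Lipschitz and $F$ has a positive Lipschitz density $f$. Put
$$\Lambda=-\log(1-F),\qquad\lambda=\Lambda',\qquad v(x)=\int_0^x\frac{dF}{(1-F)^2(1-G)}.$$
Let $F_n$ be the Kaplan–Meier estimator. By [4, 13], there are Wiener processes $W_n$ with
$$\sup_{x\le T}\bigl|\sqrt n\{F_n(x)-F(x)\}-\{1-F(x)\}W_n(v(x))\bigr|=O_{\mathbb P}(r_n).\tag{3}$$

Write $Q=F^{-1}$ and $Q_n=F_n^{-1}$. For fixed $p\in(0,1)$, put
$$\pi(x)=Q\bigl(1-(1-p)\{1-F(x)\}\bigr).$$
The $p$-percentile residual life at age $x$ is $R(x)=\pi(x)-x$. Let $\pi_n$ and $R_n$ be the plug-in estimators. Below, $W$ denotes a Wiener process.

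**Corollary 1.** *(i) On $[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2<F(T)$, the optimal rate for coupling*
$$\sqrt n\,f(Q(\tau))\{Q(\tau)-Q_n(\tau)\}\quad\text{with}\quad(1-\tau)W(v(Q(\tau)))$$
*is exactly $n^{-1/2}\log n$.*

*(ii) On $[a,b]$, where $0<a<b$ and $\pi(b)<T$, the optimal rate for coupling*
$$\sqrt n\,\lambda(\pi(x))\{R_n(x)-R(x)\}\quad\text{with}\quad W(v(x))-W(v(\pi(x)))$$
*is exactly $n^{-1/2}\log n$ if $b-a<R(a)$, and exactly $n^{-1/4}(\log n)^{1/2}$ if $b-a>R(a)$.*

*Proof.* Put $\phi=v/v(T)$ and $\Lambda_n=-\log(1-F_n)$, and define
$$\xi_n(\phi(x))=\{n/v(T)\}^{1/2}\{\Lambda_n(x)-\Lambda(x)\}.$$
By (3), condition (A) holds with $\mathcal P=\emptyset$. The function $\mu=v(T)^{1/2}\phi'/\lambda$ is positive and Lipschitz. The jumps of $\Lambda_n$ on $[0,T]$ are uniformly $O_{\mathbb P}(1/n)$.

For (i), we have $\Lambda_n(Q_n)=\Lambda(Q)+O_{\mathbb P}(1/n)$. Taylor's formula gives (1) for $Y_n=\phi(Q_n)$, with $d=-\mu(Q)$. It also gives (C), with coefficient $(1-\tau)v(T)^{1/2}$. There is a single strictly increasing position, so $\kappa=\infty$.

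For (ii), we have $\Lambda_n(\pi_n(x))-\Lambda_n(x)=-\log(1-p)+O_{\mathbb P}(1/n)$. This gives (1) and (C) with
$$Y_n=(\phi(x),\phi(\pi_n(x))),\qquad d=\mu(\pi(x))\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad a_1=-a_2=v(T)^{1/2}.$$
If $\pi(a)>b$, the two positions have disjoint ranges, so $\kappa=\infty$. If $\pi(a)<b$, take $x>a$ with $\pi(x)<b$. The readings $(2,x)$ and $(1,\pi(x))$ have the same position, and (2) fails for the $\sim_0$-class of $(1,x)$. They satisfy (E2), because $x<\pi(x)<\pi(\pi(x))$. Theorem 2 now gives the exact rate $\rho_1$.

It remains to prove the lower bound in the two cases with $\kappa=\infty$. We use the usual Erdős–Rényi argument, with step $h=\theta(\log n)/n$. Since $Q_n$ and $\pi_n$ are nondecreasing, every $h$-increment of $\sqrt n(Q_n-Q)$ or $\sqrt n(\pi_n-\pi)$ is at least $-C\theta r_n$. Up to a uniform error $O_{\mathbb P}(h)$, the successive $h$-increments of the corresponding limits are independent centered normal variables with variances at least $ch$. With probability tending to one, some of them lie below $-c'\sqrt\theta\,r_n$. Taking $\theta$ small completes the proof. ∎

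### 2.2. Regression quantiles with finitely many design points

Let $x_1,\dots,x_m$ span the design space. Suppose that $x_i$ is used $\lambda_in+O(1)$ times, where $\lambda_i>0$ and $\sum\lambda_i=1$. The responses are independent, with continuous distribution function $F_i$ at $x_i$. On a compact interval $\mathcal T\subset(0,1)$, assume that $F_i^{-1}(\tau)=x_i^\top\beta(\tau)$. Assume also that $F_i$ has a positive Lipschitz density $f_i$ near $F_i^{-1}(\mathcal T)$. Let $\widehat\beta_n$ be the regression quantile process, and put $\Sigma(\tau)=\sum_i\lambda_if_i(x_i^\top\beta(\tau))x_ix_i^\top$.

**Corollary 2.** *For each $n$ there are independent Brownian bridges $B_{n,1},\dots,B_{n,m}$ such that*
$$\Bigl\|\sqrt n(\widehat\beta_n-\beta)-\Sigma^{-1}\sum_i\lambda_i^{1/2}x_iB_{n,i}\Bigr\|=O_{\mathbb P}(r_n).$$

*Proof.* Put $o_i=\sum_{l<i}\lambda_l$. Define $\xi_n(o_i+\lambda_iu)$ as $\lambda_i^{1/2}$ times the uniform empirical process of the $i$th group at $u$. Then (A) holds with $\mathcal P=\{o_i+\lambda_i:i\le m\}$. Put $Y_{n,i}=o_i+\lambda_iF_i(x_i^\top\widehat\beta_n)$. The subgradient condition and uniform consistency [11] give
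$$\widehat\beta_n-\beta=-\epsilon\,\Sigma^{-1}\sum_ix_i\xi_n(Y_{n,i})+O_{\mathbb P}(1/n).$$
This yields (1) and (C). The positions $o_i+\lambda_i\tau$ have disjoint ranges, so Theorem 2(a) applies with $\kappa=\infty$. ∎

Under a different, Cramér-type condition on the design, Portnoy [15] obtained the rate $n^{-1/2}(\log n)^{5/2}$ on a grid and $n^{-a}$, for every $a<1/2$, uniformly.

## 3. Proofs of Theorems 1 and 2

Put $\ell=\log n$, so that $r_n=\epsilon\ell$. Vectors carry the maximum norm, and $n$ is large. We write $B$ for $B_n$.

Let $Pf$ be the continuous piecewise linear function that vanishes at $0$, interpolates $f$ on $\mathcal P$, and is constant after the last of these points. After extending the space, we may write $B=W-PW$ with $W$ a Wiener process. For a large constant $M$, the event $\mathcal M$ that
$$|W(x)-W(x')|\le M\{\ell\max(|x-x'|,1/n)\}^{1/2}\quad\text{for all }x,x'\tag{4}$$
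has probability tending to one. On $\mathcal M$, the same bound holds for $B$ with another constant. Hence, uniformly in $x$ and $x'$,
$$|\xi_n(x)-\xi_n(x')|\le O_{\mathbb P}(1)\bigl\{r_n+(\ell|x-x'|)^{1/2}\bigr\}.\tag{5}$$

### 3.1. Proof of Theorem 1

**Step 1: Reduction to a Gaussian problem.**

For a bounded Borel function $g$, define
$$Z^0[g]=y,\qquad Z^{i+1}[g]=y+\epsilon\,d\,g(Z^i[g]),\qquad D[g]=c\cdot g(Z^n[g]).$$
Put $b_i=\|Y_n-Z^i[B]\|/(\epsilon r_n)$. On $\mathcal M$, relations (1) and (4) give
$$b_{i+1}\le O_{\mathbb P}(1)+C\sqrt{b_i}\le O_{\mathbb P}(1)+b_i/2,$$
where the $O_{\mathbb P}(1)$ terms do not depend on $i$. Since $b_0\le n$, we get $b_n=O_{\mathbb P}(1)$.

Put $\Theta^*=\mathrm{id}+\epsilon D[B]$. By (A) and (5), $\|\Theta_n-\Theta^*\|=O_{\mathbb P}(\epsilon r_n)$, and then $\|\xi_n\circ\Theta_n-B\circ\Theta^*\|=O_{\mathbb P}(r_n)$. We shall construct a Wiener process $\widetilde W$ such that
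$$\|\widetilde W-W\circ\Theta^*\|=O_{\mathbb P}(r_n).\tag{6}$$
This is enough. Indeed, $\Theta^*$ fixes $\mathcal P$, so $\|P\widetilde W-PW\|=O_{\mathbb P}(r_n)$. Also $\|(PW)\circ\Theta^*-PW\|=O_{\mathbb P}(\epsilon)$. We may therefore take $\widetilde B_n=\widetilde W-P\widetilde W$.

**Step 2: A time change that preserves local averages.**

Let $w$ be a Wiener process on $[0,2]$, and put
$$Sw=\Bigl(w(2),\int_0^1w,\int_1^2w\Bigr).$$
Let $\Pi$ be the linear map with $\Pi Sw=\mathbb E[w\mid Sw]$. Its range consists of Lipschitz functions, $S\Pi$ is the identity, and $w-\Pi Sw$ is independent of $Sw$.

Let $\psi$ be an increasing piecewise linear bijection of $[0,2]$, with at most three pieces and $|\psi'-1|\le\delta\le1/2$. Put
$$T_\psi f(x)=\int_0^x(\psi')^{-1/2}\,d(f\circ\psi).$$
This is a finite sum of rescaled increments, and $T_\psi$ preserves Wiener measure. Let $\zeta$ be an independent copy of $Sw$, and define
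$$w^*=w-\Pi Sw+\Pi\zeta,\qquad w^\sharp=T_\psi w^*-\Pi ST_\psi w^*+\Pi Sw.\tag{7}$$

**Lemma 1.** *We have $Sw^\sharp=Sw$. Given $Sw$, the processes $w^\sharp$ and $w$ have the same law. For an absolute constant $C$,*
$$\|w^\sharp-w\circ\psi\|\le C\delta(\|w\|+|\zeta|).$$

*Proof.* The process $w^*$, and hence $T_\psi w^*$, is a Wiener process independent of $Sw$. This gives the first two assertions.

Let $f$ be continuous with $f(0)=0$. Then $\|T_\psi f-f\circ\psi\|\le C\delta\|f\|$. A change of variables, together with $|\psi(1)-1|\le\delta$, gives $|S(f\circ\psi-f)|\le C\delta\|f\|$. With $q=\Pi(\zeta-Sw)$, we have the identity
$$w^\sharp-w\circ\psi=(T_\psi w^*-w^*\circ\psi)+(q\circ\psi-q)-\Pi S(T_\psi w^*-w^*).$$
The Lipschitz constant of $q$ is at most $C(\|w\|+|\zeta|)$. Each of the three terms therefore satisfies the required bound. ∎

**Step 3: The dyadic construction.**

Put $h_j=2^{-j}$. Choose $J$ so that $A\ell/n\le h_J<2A\ell/n$, where the constant $A\geq1$ will be fixed in Step 5. The *nodes* of level $j$ are the multiples of $h_j$ in $[0,1]$, and the *cells* are the intervals between consecutive nodes. Let $\mathsf E_jf$ be the step function of the averages of $f$ over these cells.

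We construct Wiener processes $W_k$ and increasing bijections $\vartheta_k$ of $[0,1]$, for $0\le k\le2J$. We start from $W_0=W$ and $\vartheta_0=\mathrm{id}$. Steps $2j-1$ and $2j$ belong to level $j$. The construction keeps all slopes of $\vartheta_k$ in $[4/5,6/5]$, and it makes $\vartheta_{2j}$ a function of $\mathsf E_jW_{2j}$.

At the start of level $j$, form the estimates
$$\widehat W_j=(\mathsf E_jW_{2j-2})\circ\vartheta_{2j-2}^{-1},\qquad g_j=\widehat W_j-P\widehat W_j$$
of $W$ and $B$. Define two maps, both linear on the cells of level $j$:

* $\vartheta_{2j}$ takes the value $v+\epsilon D[g_j](v)$ at each node $v$;
* $\vartheta_{2j-1}$ agrees with $\vartheta_{2j}$ at odd nodes and with $\vartheta_{2j-2}$ at even nodes.

Both fix $0$ and $1$. If either has a slope outside $[4/5,6/5]$, replace both by $\vartheta_{2j-2}$; we call this a *reset*. In all cases, the three maps are functions of $\mathsf E_jW_{2j-2}$.

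The *blocks* of step $k$ are the intervals $[v-h_j,v+h_j]$, where $v$ runs over the odd nodes if $k=2j-1$ and over the even interior nodes if $k=2j$. The map
$$\psi_k=\vartheta_{k-1}^{-1}\circ\vartheta_k$$
is the identity outside the blocks. It maps each block onto itself, with at most three linear pieces and with slopes in $[2/3,3/2]$.

On each block $I$, restart $W_{k-1}$ at the left endpoint and apply Brownian scaling to obtain a process $w_I$ on $[0,2]$. Replace $w_I$ by $w_I^\sharp$, using the rescaled $\psi_k$ and a fresh independent variable $\zeta_I$ in (7). Leave the path unchanged outside the blocks. Call the result $W_k$. Since $Sw_I^\sharp=Sw_I$, the path $W_k$ is continuous and
$$\mathsf E_jW_k=\mathsf E_jW_{k-1}.$$

To identify the law of $W_k$, condition on all the vectors $Sw_I$ and on the increments of $W_{k-1}$ outside the blocks. This determines $\mathsf E_jW_{k-1}$, and hence $\psi_k$. The processes $w_I$ are conditionally independent, and so are the $w_I^\sharp$. By Lemma 1, their conditional laws agree. Thus $W_k$ is a Wiener process.

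**Step 4: An event of high probability.**

Let $L$ be the Lipschitz constant of $y$, and put $H=5L+3$. Let $\omega_j(z)$ be the oscillation of $W$ on $[z-Hh_j,z+Hh_j]$. We claim that, with probability tending to one,
$$\sup_z\sum_{j=0}^J\frac{\omega_j(z)^2}{h_j}\le C\ell,\qquad\sup_u\sum_{I\in\mathcal I(u)}|\zeta_I|^2\le C\ell.\tag{8}$$
Here $\mathcal I(u)$ contains, for every step, the blocks within distance $2h_j$ of $u$, where $j$ is the level of the step. The constant $C$ does not depend on $A$.

After enlarging the radii by $h_j$, it suffices to consider the at most $n$ nodes of level $J$. For a fixed node, the second sum has $O(\ell)$ independent terms with a common exponential moment. Chernoff's bound and a union bound apply.

For a fixed node $z$, the square root of the first sum is a seminorm $\Phi(W)$, and $\mathbb E\Phi(W)^2\le C\ell$ by scaling. Let $f$ be absolutely continuous, and let $m_i$ be the $L^2$ norm of $f'$ on the set $(H+1)h_{i+1}<|x-z|\le(H+1)h_i$. The oscillation of $f$ at level $j$, divided by $h_j^{1/2}$, is at most
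$$C\sum_{i\ge j}2^{-(i-j)/2}m_i.$$
Young's inequality gives $\Phi(f)\le C\|f'\|_2$. Gaussian concentration [3] then yields $\mathbb P\{\Phi(W)>C\sqrt\ell+x\}\le e^{-cx^2}$. A union bound proves (8).

**Step 5: Control of the error.**

Work on the event where (4) and (8) hold. Put $e_k=\|W_k-W\circ\vartheta_k\|$. We prove by induction that no reset occurs and that $e_k\le Kr_n$. We first choose $K$, and then $A\ge K^2$. The constants $C$ in this step depend on neither.

For $j\le J$, the choice of $J$ gives
$$\epsilon\sqrt{\ell h_j}\le A^{-1/2}h_j,\qquad Kr_n\le\sqrt{\ell h_j},\qquad\sum_{j=0}^J\frac{(Kr_n)^2}{h_j}\le2\ell.\tag{9}$$
Define
$$\Gamma_j(u)=\sum_z\omega_j(z)+h_j\|W\|+Kr_n,$$
where $z$ runs over $\mathcal P$ and the coordinates of $Z^n[B](u)$. Then $\Gamma_j\le\Gamma_{j-1}$. By (4), (8) and (9),
$$\Gamma_j(u)\le C\sqrt{\ell h_j},\qquad\sum_{j=0}^J\frac{\Gamma_j(u)^2}{h_j}\le C\ell.\tag{10}$$

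Suppose that the assertion holds before step $k$, and let $j$ be the level of that step.

*The decoded clock.* The value $\widehat W_j(z')$ is within $e_{2j-2}$ of an average of values of $W$ taken within distance $2h_j$ of $z'$. Therefore
$$|\widehat W_j(z')-W(z)|\le\omega_j(z)+Kr_n\quad\text{if }|z'-z|\le(5L+1)h_j.\tag{11}$$
In particular, $\|g_j-B\|\le C\sqrt{\ell h_j}$.

Let $|v-u|\le5h_j$, and put $\Delta_i=|Z^i[g_j](v)-Z^i[B](u)|$. Then $\Delta_0\le5Lh_j$ and
$$\Delta_{i+1}\le5Lh_j+C\epsilon\{\ell\max(\Delta_i,h_j)\}^{1/2}.$$
If $A$ is large, (9) shows by induction that $\Delta_i\le(5L+1)h_j$ for every $i$. We now apply (11) at the coordinates of $Z^n[B](u)$ and at the points of $\mathcal P$. The Lipschitz constant of $PW$ is at most $C\|W\|$, and $c$ is Lipschitz. Hence
$$|D[g_j](v)-D[B](u)|\le C\Gamma_j(u)\quad\text{if }|v-u|\le5h_j.\tag{12}$$

*The slopes.* Bound (12) also holds at level $j-1$ when $j\geq2$. For $j=1$, we use instead $\vartheta_0=\mathrm{id}$ and $|D[B](u)|\le C\Gamma_0(u)$.

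Let $\vartheta$ be $\vartheta_{2j-2}$ or either of the two maps proposed at level $j$. At each node $v$ of level $j$ within $4h_j$ of $u$, we obtain
$$|\vartheta(v)-v-\epsilon D[B](u)|\le C\epsilon\Gamma_{j-1}(u).$$
On the cells between these nodes,
$$|\vartheta'-1|\le C\epsilon\Gamma_{j-1}(u)/h_j\le CA^{-1/2}.\tag{13}$$
Since $u$ is arbitrary, no reset occurs at level $j$ when $A$ is large.

*Summation over the levels.* Fix $x\in[0,1]$, and put $u_i=\vartheta_i^{-1}(x)$ and $u=u_{2J}$. Then $u_{i-1}=\psi_i(u_i)$. Whether or not resets occur later, a step of level $j'$ moves points by at most $h_{j'}/2$. Hence $|u_i-u|\le3h_{j'}/2$ if step $i$ has level $j'$. We have
$$W_k(u_k)-W(x)=\sum_{i=1}^k\{W_i(u_i)-W_{i-1}(\psi_i(u_i))\}.$$

The $i$th term vanishes unless $u_i$ lies in a block $I$ of step $i$. In that case $I\in\mathcal I(u)$, and $I$ lies within $4h_{j'}$ of $u$. The interval $\vartheta_{i-1}(I)$ contains $x$ and has length at most $3h_{j'}$. Thus the oscillation of $W_{i-1}$ on $I$ is at most $\omega_{j'}(x)+2Kr_n$. By Lemma 1 and (13), the $i$th term is bounded by
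$$C\epsilon\,\frac{\Gamma_{j'-1}(u)}{h_{j'}^{1/2}}\left\{\frac{\omega_{j'}(x)+2Kr_n}{h_{j'}^{1/2}}+|\zeta_I|\right\}.$$
The Cauchy–Schwarz inequality and (8)–(10) now give $e_k\le C_*\epsilon\ell=C_*r_n$, where $C_*$ does not depend on $K$ or $A$. Choosing $K=C_*$ closes the induction.

**Step 6: Completion of the proof.**

By (10) and (12) at level $J$,
$$\|\vartheta_{2J}-\Theta^*\|\le C\epsilon\sqrt{\ell h_J}=O(\ell/n).$$
By (4), $\|W\circ\vartheta_{2J}-W\circ\Theta^*\|=O(r_n)$. Together with $e_{2J}\le Kr_n$, this proves (6) for $\widetilde W=W_{2J}$. ∎

### 3.2. Proof of Theorem 2(a)

**Step 1: Related readings are close.**

For $p=(i,\tau)$, put
$$Y_p=Y_{n,i}(\tau),\qquad\gamma_p=\xi_n(Y_p),\qquad D_p=\sum_ld_{il}(\tau)\gamma_{(l,\tau)}.$$
Then $Y_p=y_p+\epsilon D_p+O_{\mathbb P}(\epsilon r_n)$, uniformly in $p$. We claim that, for $0\le k\le\infty$,
$$\sup_{p\sim_kq}|D_p-D_q|=O_{\mathbb P}(\rho_k),\tag{14}$$
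where $p\sim_\infty q$ means that $p\sim_kq$ for all finite $k$.

The case $k=0$ follows from $\|\xi_n\|=O_{\mathbb P}(1)$. Suppose that (14) holds for $k$. Since $\rho_{k+1}=(r_n\rho_k)^{1/2}$, relation (5) gives $\sup_{p\sim_kq}|\gamma_p-\gamma_q|=O_{\mathbb P}(\rho_{k+1})$. If $p\sim_{k+1}q$, then $D_p-D_q$ is a linear combination of values $\gamma$ whose coefficients sum to zero on each $\sim_k$-class. This proves (14) for $k+1$.

For $k=\infty$, recall that the refinement stops, so that (2) holds for the $\sim_\infty$-classes. The same argument shows that the supremum $\Delta$ in (14) satisfies
$$\Delta\le O_{\mathbb P}(1)\{r_n+(r_n\Delta)^{1/2}\}.$$
Hence $\Delta=O_{\mathbb P}(r_n)$.

**Step 2: Pasting the displacements into one clock.**

Let $\mathcal R$ be the union of the ranges of the active $y_i$. It is a compact subset of $(0,1)\setminus\mathcal P$. Divide $[0,1]$ at the endpoints of these ranges. Each resulting interval either lies in an active range or has its interior outside $\mathcal R$. We define a function $\mathcal D$ as follows.

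* At a division point in $\mathcal R$, choose an active reading $p$ with that position and set $\mathcal D=D_p$. Set $\mathcal D(0)=\mathcal D(1)=0$.
* On an interval contained in an active range, choose such a range, say that of $y_i$. Let $\mathcal D(u)$ be $D_{(i,y_i^{-1}(u))}$ plus the affine function that gives the prescribed endpoint values.
* On the other intervals, interpolate linearly.

Finally, multiply $\mathcal D$ by a Lipschitz function equal to $1$ on $\mathcal R$ and to $0$ on $\mathcal P\cup\{0,1\}$.

Active readings with the same position are related by $\sim_{\kappa-1}$, where $\infty-1=\infty$. By (14), uniformly over active $p$,
$$\mathcal D(y_p)=D_p+O_{\mathbb P}(\rho_{\kappa-1}).\tag{15}$$

Moreover, $\mathcal D(u)=c(u)\cdot\xi_n(\bar Y_n(u))$, with $c$ as in Theorem 1. Here $\bar Y_n(u)$ lists finitely many vectors $Y_n(\tau_\nu(u))$. Each $\tau_\nu$ is either constant or the composition of some $y_i^{-1}$ with the projection onto one of the intervals. To see this, write $\mathcal D$, before the cutoff, as the linear interpolation of its values at the division points plus, for each interval, the deviation from the chord. The maps $\tau_\nu$ are Lipschitz, so $\bar Y_n$ satisfies (B) with a block diagonal matrix.

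Theorem 1 therefore applies to $\Theta_n=\mathrm{id}+\epsilon\mathcal D$. By (15), $Y_p=\Theta_n(y_p)+O_{\mathbb P}(\epsilon\rho_{\kappa-1})$. By (5),
$$\gamma_p=\widetilde B_n(y_p)+O_{\mathbb P}(\rho_\kappa),$$
uniformly over active $p$. We take $\mathbb G_n=\sum_ia_i\widetilde B_n(y_i)$. ∎

### 3.3. Proof of Theorem 2(b)

We exhibit a maximum of increments that is larger for $X_n$ than for $\mathbb G$. Only the two marginal laws are involved, so the conclusion holds for every coupling.

**Step 1: Choice of the test functionals.**

Let $(i,\tau_0)$ and $(j,\sigma_0)$ be the exposed pair. For $u$ near their common position, put $\tau(u)=y_i^{-1}(u)$ and $\sigma(u)=y_j^{-1}(u)$. List the $m$ readings at $\tau(u)$ and the $m$ readings at $\sigma(u)$ as $\nu=1,\dots,2m$, keeping both copies if $\tau(u)=\sigma(u)$. They form a system of the form (1) with parameter $u$. We again denote its data by $y$, $d$ and $Y_n$. Let $p$ and $q$ index the distinguished readings, so that $y_p(u)=y_q(u)=u$.

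For each $l$, the set $\{u:\nu\sim_l\nu'\}$ is closed. This is clear for $l=0$. For the induction, take a convergent sequence of parameters and pass to a subsequence along which the $\sim_l$-partition is constant. The partition at the limit is coarser, so (2) passes to the limit.

Boundaries of closed sets are nowhere dense. Exposure and the relation $p\not\sim_kq$ are open conditions. We can therefore choose $u_0$ at which both conditions hold and near which $\sim_0,\dots,\sim_k$ are constant.

For $b,b'\in\mathbb R^{m'}$, give the readings in the two lists the weights $w_\nu=b\cdot a_l(\tau(u_0))$ and $w_\nu=b'\cdot a_l(\sigma(u_0))$, respectively. By (E1) or (E2), we may arrange that $w_p=1$, $w_q=-1$, and no other pair of readings with nonzero weights shares a position. Put
$$\dot y_\nu=y_\nu'(u_0),\qquad V=\sum_{\nu\ne p,q}w_\nu^2|\dot y_\nu|.$$
For a step $s$ to be chosen later, define
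$$L_uf=b\cdot\{f(\tau(u+s))-f(\tau(u))\}+b'\cdot\{f(\sigma(u+s))-f(\sigma(u))\}.$$

Consider the points $u_0+ln^{-1/3}$, for $1\le l\le n^{1/6}$. Say that two of them conflict if a position of one is within $n^{-1/3}$ of a position of the other. Since every $\dot y_\nu$ is nonzero, each point conflicts with a bounded number of others. Choose $N\asymp n^{1/6}$ points without conflicts, and call them *trials*.

**Step 2: Revealing the input on finer grids.**

Put $t_i=\epsilon\rho_i$ and $\beta=2^{-k-3}$. Then
$$t_{i+1}=\epsilon\sqrt{\ell t_i},\qquad t_{i-1}/t_i\ge n^{3\beta}\quad(1\le i\le k).$$
For $0\le i<k$, choose a dyadic mesh $\delta_i\asymp t_in^\beta$. Let $\mathcal F_i$ be generated by $B$ on the grid of mesh $\delta_i$. Let $B^{[i]}$ be the linear interpolation of $B$ on this grid together with $\mathcal P$. Define
$$z^0=y,\qquad z^{i+1}=y+\epsilon\,d\,B^{[i]}(z^i).$$
Then $z^{i+1}$ is $\mathcal F_i$-measurable. By (2) and induction, $\nu\sim_i\nu'$ implies $z^i_\nu=z^i_{\nu'}$.

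On $\mathcal M$, we have $\|B^{[i]}-B\|\le C\sqrt{\ell\delta_i}$, and $\epsilon\sqrt{\ell\delta_i}\asymp t_{i+1}n^{\beta/2}$. Induction using (1) and (4) gives
$$\|z^i-z^{i-1}\|\le t_{i-1}n^{2\beta/3}\quad\text{on }\mathcal M,\qquad1\le i\le k,\tag{16}$$
and
$$\|Y_n-z^k\|=O_{\mathbb P}(t_kn^{2\beta/3}).\tag{17}$$

Let $\mathcal M_i\in\mathcal F_{i-1}$ be the event that the inequalities in (16) hold up to index $i$. On $\mathcal M_i$, the points $z^i$ of different trials lie in different grid cells, because $\delta_0=o(n^{-1/3})$. Given $\mathcal F_{i-1}$, the deviations of $B$ from its chords on these cells are independent Brownian bridges. Consequently, if $\varphi$ is an $\mathcal F_{i-1}$-measurable step function supported away from $\mathcal P$, on a set of measure $o(\delta_{i-1})$, the Cauchy–Schwarz inequality on each cell gives
$$\operatorname{Var}\Bigl(\int\varphi\,dB\Bigm|\mathcal F_{i-1}\Bigr)=(1+o(1))\int\varphi^2.\tag{18}$$

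**Step 3: Many trials separate the two readings.**

Fix $\eta'>0$ so small that $(V+2)(1/6-k\eta')>(V+1)/6$. Say that a trial *survives stage $i$* if it survives the earlier stages and
$$|z^i_\nu-z^i_{\nu'}|\ge\theta_it_{i-1}\quad\text{whenever }\nu\not\sim_i\nu'.\tag{19}$$
We choose constants $\theta_i\in(0,1]$ such that, with probability at least $1-\eta-o(1)$, at least $Nn^{-k\eta'}$ trials survive stage $k$.

At stage 1, only pairs with $\nu\sim_0\nu'$ and $\nu\not\sim_1\nu'$ need attention. For such a pair, $(z^1_\nu-z^1_{\nu'})/\epsilon$ approaches, in probability and uniformly over the trials, a nontrivial linear combination of values of $B$ at distinct points of $(0,1)\setminus\mathcal P$. This is a nondegenerate normal variable. If $\theta_1$ is small, all trials therefore survive with probability at least $1-\eta-o(1)$.

Now let $1\le i<k$, and consider a survivor of stage $i$. Pairs with $\nu\not\sim_i\nu'$ remain sufficiently separated on $\mathcal M$, by (16) and (19). If $\nu\sim_i\nu'$ but $\nu\not\sim_{i+1}\nu'$, then
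$$z^{i+1}_\nu-z^{i+1}_{\nu'}=\epsilon\sum_{\mathcal C}v_{\mathcal C}B^{[i]}(z^i_{\mathcal C}),\qquad v_{\mathcal C}=\sum_{\mu\in\mathcal C}(d_{\nu\mu}-d_{\nu'\mu}),\tag{20}$$
where $\mathcal C$ runs over the $\sim_i$-classes. Near $u_0$, at least one $v_{\mathcal C}$ is bounded away from zero. Also, the $v_{\mathcal C}$ sum to zero within each $\sim_{i-1}$-class.

Put $\varphi=\sum_{\mathcal C}v_{\mathcal C}\mathbb I_{[0,z^i_{\mathcal C}]}$. On $\mathcal M_i$, its support has measure $O(t_{i-1}n^{2\beta/3})=o(\delta_{i-1})$. By (19), its jumps are at least $\theta_it_{i-1}$ apart, so $\int\varphi^2\ge c\theta_it_{i-1}$. Replacing $B$ by $B^{[i]}$ changes the conditional variance in (18) by $O(\delta_i)=o(t_{i-1})$.

Given $\mathcal F_{i-1}$, the differences (20) are thus jointly normal within each trial and independent across trials. Their standard deviations are at least
$$c\,\epsilon\sqrt{\theta_it_{i-1}}=c\,t_i\sqrt{\theta_i/\ell}.$$

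We use the following fact. If $(\chi_1,\dots,\chi_r)$ is normal, with arbitrary means and variances at least one, then
$$\mathbb P\{\min_l|\chi_l|\ge c_rR\}\ge c_re^{-R^2/2},\qquad R\ge1.$$
To prove it, write each $\chi_l$ as an affine function of a standard normal vector in $\mathbb R^r$. The excluded sets are slabs of width at most $2c_rR$. For small $c_r$, they cover at most half of the ball of radius $R$, and the density on that ball is at least $(2\pi)^{-r/2}e^{-R^2/2}$.

Take $R^2=2\eta'\ell$ and choose $\theta_{i+1}$ small. Each survivor then separates all the pairs (20) by $\theta_{i+1}t_i$ with conditional probability at least $cn^{-\eta'}$, independently of the other survivors. By Chebyshev's inequality, a proportion at least $cn^{-\eta'}/2$ of them does so with probability tending to one. After $k-1$ such stages, the claim follows.

**Step 4: Comparison of the maxima.**

Put $s=\theta_kt_{k-1}/2$, so that $\sqrt{s\ell}\asymp\rho_k$. By (1) and (5),
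$$\Delta:=\sup_u|Y_n(u+s)-Y_n(u)|\le Cs+O_{\mathbb P}(\epsilon)\{s+r_n+\sqrt{\ell\Delta}\}.$$
Hence $\Delta=O_{\mathbb P}(s)$. Using (1) once more, together with $\epsilon\sqrt{\ell s}=o(s)$, we obtain
$$Y_{n,\nu}(u+s)-Y_{n,\nu}(u)=\dot y_\nu s+o_{\mathbb P}(s),$$
uniformly over the trials. The error in (17) is also $o_{\mathbb P}(s)$. By (A), (C) and (4), uniformly over the trials,
$$L_uX_n=\sum_\nu w_\nu\{B(z^k_\nu+\dot y_\nu s)-B(z^k_\nu)\}+o_{\mathbb P}(\rho_k).\tag{21}$$

For a survivor of stage $k$, the intervals with nonzero weights in (21) are disjoint. For $p$ and $q$, this follows from (19) and $\dot y_p=\dot y_q=1$. Given $\mathcal F_{k-1}$, on $\mathcal M_k$, the sums in (21) are independent normal variables. By (18), their variances are $(V+2+o(1))s$. On $\mathcal M$, their conditional means are $O(s\sqrt{\ell/\delta_{k-1}})=o(\sqrt s)$. By the choice of $\eta'$, with probability at least $1-\eta-o(1)$,
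$$\max_uL_uX_n\ge\{2(V+1)s\log N\}^{1/2},\tag{22}$$
where the maximum is over the trials.

For the Gaussian limit, we have in the same way
$$L_u\mathbb G=\sum_\nu w_\nu\{B(y_\nu(u+s))-B(y_\nu(u))\}+o_{\mathbb P}(\rho_k).$$
Here the terms $p$ and $q$ cancel exactly. The remaining sum is centered normal with variance $(V+o(1))s$. A union bound shows that, with probability tending to one,
$$\max_uL_u\mathbb G\le\{2(V+\tfrac12)s\log N\}^{1/2}.\tag{23}$$

The right-hand sides of (22) and (23) differ by at least a constant multiple of $\rho_k$. Since $|L_uf|\le C\|f\|$, every coupling satisfies $\|X_n-\mathbb G_n\|\ge c_\eta\rho_k$ with probability at least $1-\eta-o(1)$. This completes the proof of Theorem 2. ∎

## References

[1] Aly, E.-E.A.A., Csörgő, M., Horváth, L.: Strong approximations of the quantile process of the product-limit estimator. *J. Multivariate Anal.* **16**, 185–210 (1985).

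[2] Bahadur, R.R.: A note on quantiles in large samples. *Ann. Math. Statist.* **37**, 577–580 (1966).

[3] Borell, C.: The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216 (1975).

[4] Burke, M.D., Csörgő, S., Horváth, L.: A correction to and improvement of "Strong approximations of some biometric estimates under random censorship". *Probab. Theory Relat. Fields* **79**, 51–57 (1988).

[5] Chung, C.-J.F.: Confidence bands for percentile residual lifetime under random censorship model. *J. Multivariate Anal.* **29**, 94–126 (1989).

[6] Csörgő, M., Csörgő, S., Horváth, L., Mason, D.M.: Weighted empirical and quantile processes. *Ann. Probab.* **14**, 31–85 (1986).

[7] Csörgő, M., Révész, P.: Strong approximations of the quantile process. *Ann. Statist.* **6**, 882–894 (1978).

[8] Deheuvels, P.: Strong laws for local quantile processes. *Ann. Probab.* **25**, 2007–2054 (1997).

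[9] Deheuvels, P.: Strong approximation of quantile processes by iterated Kiefer processes. *Ann. Probab.* **28**, 909–945 (2000).

[10] Kiefer, J.: Deviations between the sample quantile process and the sample df. In: *Nonparametric Techniques in Statistical Inference*, 299–319. Cambridge University Press (1970).

[11] Koenker, R.: *Quantile Regression*. Cambridge University Press (2005).

[12] Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **32**, 111–131 (1975).

[13] Major, P., Rejtő, L.: Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* **16**, 1113–1132 (1988).

[14] Necir, A.: Weighted Gaussian approximations for increments of the uniform empirical and quantile processes: fixed-endpoint extensions to the finite-count scale. arXiv:2606.28222 (2026).

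[15] Portnoy, S.: Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40**, 1714–1736 (2012).
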